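# Componentwise Dynamic Parameters Give a Nonsmooth Newton Method for Monotone Linear Complementarity Problems with a Step Bound Depending Only on the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a dynamic choice of the parameter in the Kanzow–Kleinmichel complementarity function for which damped Newton steps solve monotone linear complementarity problems exactly. The method uses one parameter per component, one artificial variable, and a prescribed starting point and step sizes. In exact arithmetic it finds a solution, or shows that none exists within a given radius, in $O(n^7\log^2(2n\chi))$ Newton steps, where $\chi$ is a condition number determined by the matrix. The bound does not depend on the constant vector or on the radius, and neither uniqueness nor strict complementarity is assumed. If interior-point centering steps are also allowed, the bound becomes $O(n^{3.5}\log(2n\chi))$.

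**Key words:** *linear complementarity problems, nonsmooth Newton methods, dynamic parameter, merit function, finite termination, polynomial complexity*

**Mathematics Subject Classification:** *90C33, 90C60, 49M15*

## 1 Introduction

Given $F\colon\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

We study the monotone linear complementarity problem (LCP), in which $F(x)=Mx+q$ and $M$ is *monotone*, that is, $y^TMy\ge0$ for all $y$. The matrix need not be symmetric. This class contains linear and convex quadratic programming, as well as many contact and equilibrium models [3, 6].

Kanzow and Kleinmichel [10] turned (1.1) into a system of equations by means of the functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad\lambda\in(0,4). \tag{1.2}$$

The value $\lambda=2$ gives the Fischer function, and the endpoint $\lambda=0$ gives $-2\min\{a,b\}$. We let each component have its own parameter. For $\lambda\in[0,4)^n$, put

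$$\Phi_\lambda(x)=\big(\varphi_{\lambda_i}(x_i,F_i(x))\big)_{i=1}^n,\qquad\Psi_\lambda(x)=\tfrac12\|\Phi_\lambda(x)\|^2 .$$

For every $\lambda$, the zeros of $\Phi_\lambda$ are the solutions of (1.1). A *Newton step* with parameter $\lambda$ and size $t\in(0,1]$ is

$$x^+=x+td,\qquad Hd=-\Phi_\lambda(x), \tag{1.3}$$

where $H$ belongs to the generalized Jacobian of $\Phi_\lambda$ at $x$.

In [10], a scalar $\lambda$ is moved heuristically from $2$ toward $0$. Arias, Martínez and Pérez [2] adopt this rule in their global quasi-Newton method, and close by suggesting that another dynamic choice could do better. For an affine $F$ their secant matrices remain equal to $M$, so their quasi-Newton direction is that of (1.3). This leads us to ask how much the choice of $\lambda$ can achieve.

The convergence theory in [2, 10] gives no bound on the number of iterations, and the finite termination result of Fischer and Kanzow [7] is local. Polynomial bounds are known for interior-point methods [11, 12, 14, 16] and, recently, for a smoothing Newton method in conic programming [5]. These bounds grow with the required accuracy or with the length of all the data, including $q$. For rational data, dependence on $q$ can be removed by rounding techniques [8, 9]. For real data, Vavasis and Ye [15] solved linear programs in $O(n^{3.5}\log(n\bar\chi))$ interior-point steps, where $\bar\chi$ depends only on the constraint matrix; see [1, 4] for improvements. We know of no published bound of that kind for general monotone LCPs, and of no published polynomial bound for the iteration (1.3).

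In this paper we obtain both. After one variable is added to a monotone LCP, our method solves the enlarged problem exactly in

$$O\big(n^7\log^2(2n\chi)\big)$$

steps of the form (1.3), where $\chi$ depends only on $M$. This solves the original problem or shows that it has no solution within a radius chosen in advance, and the radius does not enter the bound. Every step satisfies an Armijo inequality for its own merit function, and the last one is a full step for the minimum function. A variant with centering steps has a bound of the Vavasis–Ye form.

Besides the additional variable, the method differs from those of [2, 10] in three respects: $\lambda$ is a vector, the starting point is prescribed, and the step size is chosen together with $\lambda$ instead of by backtracking. For short steps $\lambda$ has a closed form. For long steps the rule computes a target from a principal pivot transform of $M$ and then reads off $\lambda$. All results assume exact real arithmetic.

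Several ideas come from earlier work. After a change of variables, our short step is the primal-dual affine scaling step of Monteiro, Adler and Resende [14]. The grouping of variables by magnitude, and the counting of pairs of variables, follow Vavasis and Ye [15]. The artificial variable and the centering step adapt devices from [11]. Bounded tableaux are obtained by a maximal volume argument, used for symmetric matrices in [13].

Section 2 describes Newton steps geometrically and introduces the tableaux. Section 3 presents and analyzes the algorithm for matrices whose rows sum to one. Section 4 reduces every monotone LCP to that case, and Section 5 discusses what remains open.

## 2 Preliminaries

We write $e=(1,\dots,1)^T$ and use the Euclidean norm unless another is indicated. Products and quotients of vectors are componentwise. The first lemma shows that the level curves of $\varphi_\lambda$ are translated hyperbolas.

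**Lemma 2.1.** *Let $\nu>0$, $a=\nu(X-1)$ and $b=\nu(Y-1)$, where $X,Y>0$ and $XY<1$.*

1. *If $\lambda=4XY$, then $\varphi_\lambda(a,b)=2\nu(1-XY)$, and $\nabla\varphi_\lambda(a,b)$ is a negative multiple of $(Y,X)$.*
2. *Let $X\ge4$ and $XY\le1/2$. If $0<wX^2\le3/4$, then*
$$\lambda=\frac{4w(a-b)^2}{(wa-b)^2} \tag{2.1}$$
*lies in $(0,4)$, and $\nabla\varphi_\lambda(a,b)$ is a negative multiple of $(w,1)$.*
3. *Let $X\ge4$ and $XY\le1/2$. Then, for every $\lambda\in(0,4)$,*
$$\frac78\le\frac{\varphi_\lambda(a,b)}{(2-\lambda/2)\nu}\le\frac32 .$$

*The same statements hold with the two arguments interchanged.*

*Proof.* Let $G$ denote the square root in (1.2). For $\lambda=4XY$, expansion gives $G^2=\nu^2(X+Y-2XY)^2$, and $X+Y\ge2\sqrt{XY}>2XY$. The value of $\varphi_\lambda$ follows, and differentiation gives

$$\nabla\varphi_\lambda(a,b)=-\frac{2(1-XY)}{X+Y-2XY}\,(Y,X).$$

In parts 2 and 3 we have $a\ge3\nu$ and $7\nu/8\le-b<\nu$. Thus $w<b^2/a^2<1$ in part 2. Put $\nu'=(wa-b)/(1-w)>0$. Then

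$$X'=1+\frac a{\nu'}=\frac{a-b}{wa-b},\qquad Y'=1+\frac b{\nu'}=wX'.$$

Moreover $X'Y'<1$, because $(wa-b)^2-w(a-b)^2=(1-w)(b^2-wa^2)>0$. Part 1 applied to $\nu',X',Y'$ proves part 2.

Finally, $\varphi_\lambda(a,b)=(4-\lambda)a|b|/(G+a+b)$ and $a+b\le G\le a-b$. Since $a/(a+b)\le3/2$, part 3 follows. □

In the rest of this section, $M$ is monotone and $Me=e$.

**Definition 2.2.** A *state* is a pair $(x,\nu)$ with $\nu>0$ such that

$$X=e+x/\nu>0,\qquad Y=e+F(x)/\nu>0 .$$

Its *levels* are $\ell_i=X_iY_i$. It is *centered* if $1/16\le\ell_i\le1/8$ for all $i$.

Because $Me=e$, states correspond exactly to positive triples $(X,Y,\nu)$ satisfying

$$Y=MX+q/\nu. \tag{2.2}$$

Thus the states with given levels form a weighted central path of the LCP, translated by $-\nu e$. In a centered state $0<\min\{X_i,Y_i\}<1$, so

$$\|\min\{x,F(x)\}\|_\infty\le\nu. \tag{2.3}$$

**Lemma 2.3.** *Let $(x,\nu)$ and $(x^+,\nu^+)$ be states with $\nu^+<\nu$, and let $\lambda\in(0,4)^n$. Suppose that each gradient $\nabla\varphi_{\lambda_i}(x_i,F_i(x))$ exists, has negative entries, and is orthogonal to $(X_i^+-X_i,\,Y_i^+-Y_i)$. Then $\Phi_\lambda'(x)$ is nonsingular, and $x^+$ is given by the Newton step of size $t=1-\nu^+/\nu$.*

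*Proof.* The Jacobian is $-(D_1+D_2M)$ with positive diagonal matrices $D_1,D_2$. It is nonsingular because $D_2^{-1}D_1+M$ is positive definite. By Euler's identity for the homogeneous function $\varphi_{\lambda_i}$, row $i$ of the Newton equation says that the gradient is orthogonal to $(x_i+d_i,F_i(x+d))$. For $d=(x^+-x)/t$,

$$x+d=\frac{\nu^+}t(X^+-X),\qquad F(x+d)=\frac{\nu^+}t(Y^+-Y).\qquad□$$

We next recall principal pivoting [3]. Let $S\subseteq\{1,\dots,n\}$ satisfy $\det M_{SS}\ne0$, the empty determinant being $1$. Put $(P_i,Q_i)=(Y_i,X_i)$ for $i\in S$, and $(P_i,Q_i)=(X_i,Y_i)$ otherwise. Then (2.2) is equivalent to

$$Q=\bar MP+\bar q/\nu .$$

The *principal pivot transform* $\bar M$ depends only on $M$ and $S$, and it is monotone. Tucker's formula states that $\det\bar M_{JJ}=\det M_{S\triangle J,S\triangle J}/\det M_{SS}$, where $\triangle$ is the symmetric difference. We also use two other standard facts from [3]: monotone matrices have nonnegative principal minors, and a feasible monotone LCP has a solution.

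**Definition 2.4.** The condition number $\chi(M)$ is the least $\chi\ge1$ such that every nonzero entry of every principal pivot transform of $M$ has absolute value in $[1/\chi,\chi]$.

The *tableau* of a state, for the set $S$, consists of

$$K_{ij}=\frac{\bar M_{ij}P_j}{Q_i},\qquad h_i=\frac{\bar q_i}{\nu Q_i}.$$

Replace $P,Q$ by $P\xi,Q\eta$, and $\nu$ by $\nu/\alpha$. Equation (2.2) continues to hold exactly when the *multipliers* $\xi,\eta$ satisfy

$$\eta=K\xi+\alpha h. \tag{2.4}$$

In particular, $Ke+h=e$.

**Lemma 2.5.** *Consider a tableau of a centered state.*

1. *For all $y$, $\sum_i\ell_iy_i(Ky)_i\ge0$. For every index set $J$ and positive diagonal matrix $D$, $\|(D+K_{JJ})^{-1}\|\le\sqrt2/\min_iD_{ii}$.*
2. *Replace $S$ by $S\triangle J$ as long as some $J$ with $|J|\le2$ has $\det K_{JJ}>2$. This process ends after at most $n\log_2(1+n\max|K_{ij}|)$ replacements, where the maximum refers to the initial tableau. The final tableau satisfies $|K_{ij}|\le5$ for all $i,j$.*

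*Proof.* The matrix $\operatorname{diag}(\ell)K=\operatorname{diag}(P)\bar M\operatorname{diag}(P)$ is monotone. Hence so is $\tilde K=EKE^{-1}$, where $E=\operatorname{diag}(\sqrt\ell)$. Since $\|E\|\|E^{-1}\|\le\sqrt2$, part 1 follows.

Put $\pi(S)=\det M_{SS}\prod_{i\in S}X_i/Y_i\ge0$. Tucker's formula gives $\det K_{JJ}=\pi(S\triangle J)/\pi(S)$, so

$$\det(I+K)=\sum_{S'}\pi(S')/\pi(S)\ge1 .$$

Each replacement at least halves this determinant, which is initially at most $(1+n\max|K_{ij}|)^n$.

At the end, $0\le\tilde K_{ii}\le2$. For $i\ne j$, monotonicity gives $(\tilde K_{ij}+\tilde K_{ji})^2\le4\tilde K_{ii}\tilde K_{jj}\le16$, and therefore

$$(\tilde K_{ij}-\tilde K_{ji})^2\le4(\tilde K_{ii}\tilde K_{jj}-\tilde K_{ij}\tilde K_{ji})\le8 .$$

Thus $|K_{ij}|\le\sqrt2(2+\sqrt2)<5$. □

Long steps are possible when the tableau is nearly invariant under dividing $\nu$ by $\theta$ and multiplying $P_i,Q_i$ by $\theta^{c_i},\theta^{-c_i}$. The next definition measures this.

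**Definition 2.6.** A *pattern* is a vector $c\in\{-1,0,1\}^n$. Its growing and shrinking variables are $(g_i,s_i)=(P_i,Q_i)$ if $c_i=1$, and $(g_i,s_i)=(Q_i,P_i)$ if $c_i=-1$. Its *defect* $\operatorname{def}(c)$ is the largest of the numbers

$$|K_{ij}|\ \ (c_i+c_j\ne0),\qquad|h_i|\ \ (c_i\ne-1),\qquad\min\{g_i/s_i,\,s_i/g_i\}\ \ (c_i\ne0).$$

**Lemma 2.7.** *For a tableau of a centered state, let $p=-(I+K)^{-1}h$. Then $\|p\|^2\le2n$, and $\|p-c\|\le6n^2\operatorname{def}(c)$ for every pattern $c$.*

*Proof.* From $Ke+h=e$ we get $K(p-e)=-(p+e)$. Lemma 2.5 then gives $\sum\ell_ip_i^2\le\sum\ell_i$, which proves the first claim. Again by $Ke+h=e$,

$$\big[(I+K)(c-p)\big]_i=\sum_j(c_i+c_j)K_{ij}+(1+c_i)h_i .$$

The right side has absolute value at most $2(n+1)\operatorname{def}(c)$, and $\|(I+K)^{-1}\|\le\sqrt2$. □

## 3 Algorithm and Convergence

The algorithm receives an iteration budget $m$ and uses the constants

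$$\tau=\frac1{8\sqrt{nm}},\qquad\delta=\frac1{1000\,n^2m}. \tag{3.1}$$

If $\operatorname{def}(c)\le\delta$, the *reach* of $c$ is the supremum of the numbers $\theta\ge1$ such that

$$\begin{aligned}|K_{ij}|\,\theta^{c_i+c_j}&\le\delta&&\text{if }c_i+c_j>0,\\ |h_i|\,\theta^{1+c_i}&\le\delta&&\text{if }c_i\ge0,\\ \theta^2g_i/s_i&\le\delta&&\text{if }c_i\ne0\text{ and }g_i<s_i.\end{aligned} \tag{3.2}$$

The reach is found by a ratio test and may be infinite.

**Algorithm 3.1** (Newton method with dynamic parameters).

**P.0. Initialization.** Choose an integer $m\ge1$ and $\nu_0>0$ with $\nu_0\ge100\|q\|$. Set $x_0=-0.7\nu_0e$, $S=\emptyset$ and $k=0$.

**P.1. Choice of the step.** If $k=m$, stop. Otherwise apply the replacements of Lemma 2.5 at $(x_k,\nu_k)$ and solve $(I+K)p=-h$. Let $c_i$ be an element of $\{-1,0,1\}$ nearest to $p_i$. Let $\theta$ be the reach of $c$ if $\operatorname{def}(c)\le\delta$, and let $\theta=1$ otherwise.

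**P.2. Short step** (if $\theta<8$). Set

$$\lambda_i=4X_iY_i=\frac{4\,(x_{k,i}+\nu_k)(F_i(x_k)+\nu_k)}{\nu_k^2}. \tag{3.3}$$

Obtain $x_{k+1}$ by the Newton step of size $\tau/(1+\tau)$, and set $\nu_{k+1}=\nu_k/(1+\tau)$.

**P.3. Two long steps** (if $8\le\theta<\infty$). Find multipliers $(\xi,\eta)$ and $(\xi',\eta')$, both relative to the current state, which satisfy (2.4) with $\alpha=2$ and $\alpha=\theta$, respectively, and

$$\begin{aligned}&\xi_i=2,&&\xi_i'=\theta&&\text{if }c_i=1,\\ &\xi_i=2/\theta,&&\xi_i'=1/\theta&&\text{if }c_i=-1,\\ &\xi_i+\eta_i=2,&&\xi_i'/\xi_i+\eta_i'/\eta_i=2&&\text{if }c_i=0.\end{aligned}$$

Move to the first of these states and then to the second, which is $(x_{k+1},\nu_{k+1})$. The parameters of each move are evaluated at its starting state:

- If $c_i=0$, set $\lambda_i=4X_iY_i$.
- If $c_i\ne0$, let $L$ be the larger and $l$ the smaller of $X_i,Y_i$, and let $\Delta L,\Delta l$ be their changes in the move. Define $\lambda_i$ by (2.1), with $X=L$, $Y=l$ and $w=|\Delta l|/|\Delta L|$.

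**P.4. Final step** (if $\theta=\infty$). Let $\xi_i=1$ if $c_i=1$, let $\xi_i=0$ otherwise, and set $\eta=K\xi+h$. Let $(X^\circ,Y^\circ)$ be the pair with these multipliers. Set $\lambda=0$, return $x^\circ=\nu_kX^\circ$ and stop.

**P.5. Update.** Set $k=k+1$ and go to P.1.

### 3.1 Hypothesis

**A1.** $F(x)=Mx+q$, and $M$ is monotone.

**A2.** $Me=e$.

Both are assumed throughout this section, and A2 is removed in Section 4. Large multiples of $e$ are feasible, so the LCP has a solution. We fix any solution $x^*$ and write $\chi=\chi(M)$.

### 3.2 Convergence

The first two lemmas describe one iteration. The next two show that short steps are needed only for a limited set of values of $\nu$.

**Lemma 3.2.** *Suppose that P.3 is executed at a centered state. Then its equations have a unique solution. Up to relative errors of at most*

$$\epsilon=5n^{3/2}\delta\le1/200$$

*in each variable, the pairs with $c_i=0$ stay unchanged, and those with $c_i\ne0$ move as follows:*

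$$(g_i,s_i)\ \longrightarrow\ (2g_i,\,2s_i/\theta)\ \longrightarrow\ (\theta g_i,\,s_i/\theta). \tag{3.4}$$

*Proof.* Write $(\alpha,\beta)=(2,2/\theta)$ for the first target and $(\alpha,\beta)=(\theta,1/\theta)$ for the second. In both cases $2\le\alpha\le\theta$ and $1/\theta\le\beta\le1$. Denote the multipliers of either target by $\tilde\xi,\tilde\eta$, and let $J=\{i:c_i=0\}$.

Subtracting $e=Ke+h$ from (2.4) gives $(\tilde\eta-e)_J=K_{JJ}(\tilde\xi-e)_J+\tilde\rho$, where

$$\tilde\rho_i=(\alpha-1)\Big(h_i+\sum_{c_j=1}K_{ij}\Big)+(\beta-1)\sum_{c_j=-1}K_{ij}.$$

By (3.2) and $\operatorname{def}(c)\le\delta$, we have $|\tilde\rho_i|\le n\delta$. Let $\rho,\rho'$ be this vector for the two targets. The conditions on $J$ become

$$(I+K_{JJ})(\xi-e)_J=-\rho,\qquad\big(\operatorname{diag}(\eta_J/\xi_J)+K_{JJ}\big)(\xi'-\xi)_J=\rho-\rho'.$$

By Lemma 2.5, the first system gives $\|(\xi-e)_J\|=\|(\eta-e)_J\|\le\sqrt2\,n^{3/2}\delta$. Hence $\eta_i/\xi_i\in[0.99,1.01]$ on $J$. The second system is then uniquely solvable, and both $\|(\xi'-\xi)_J\|$ and $\|(\eta'-\eta)_J\|$ are at most $3n^{3/2}\delta$. This proves the claim on $J$.

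Outside $J$, the $\tilde\xi_i$ have exactly the values required by (3.4). If $c_i=1$, then (3.2) gives

$$|\tilde\eta_i-\beta|=\Big|\sum_{c_j\ge0}K_{ij}(\tilde\xi_j-\beta)+(\alpha-\beta)h_i\Big|\le\frac{(2n+1)\delta}\theta\le3n\delta\beta .$$

If $c_i=-1$, then

$$|\tilde\eta_i-\alpha|=\Big|\sum_{c_j\le0}K_{ij}(\tilde\xi_j-\alpha)\Big|\le n\delta\alpha.\qquad□$$

**Lemma 3.3.** *Consider an iteration that starts at a centered state.*

1. *Every move in P.2 or P.3 is a Newton step with $\lambda\in(0,4)^n$ and a nonsingular Jacobian. The iteration ends at a state whose levels satisfy*
$$\|\ell^+/\ell-e\|\le\frac1{32m}. \tag{3.5}$$
2. *In P.4, $x^\circ$ solves the LCP and is reached by a Newton step with $\lambda=0$ and $t=1$. The matrix of this step may be singular.*
3. *Every step satisfies $\Psi_\lambda(x^+)\le(1-t/4)\Psi_\lambda(x)$.*

*Proof.* 1. For P.2, the multipliers $\xi=e+\tau p$ and $\eta=e-\tau p$ satisfy (2.4) with $\alpha=1+\tau$. They are positive by Lemma 2.7. Since $\xi_i+\eta_i=2$, the displacement of $(X_i,Y_i)$ is orthogonal to $(Y_i,X_i)$. We call such a displacement *tangential*. By Lemmas 2.1 and 2.3, these multipliers describe the Newton step of P.2. The levels are multiplied by $1-\tau^2p_i^2$, and $\tau^2\|p\|^2\le1/(32m)$, which gives (3.5).

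In P.3, the displacements with $c_i=0$ are tangential in both moves. Let $c_i\ne0$. By Lemma 3.2, in each move $g_i$ increases and $s_i$ decreases. Thus $(\Delta L,\Delta l)$ is orthogonal to $(w,1)$, with $w>0$. At each of the three states, $Ll\le1/2$. There are two cases.

If $g_i>s_i$, then $g_i^2=\ell_ig_i/s_i\ge1/(16\delta)>62$. Hence the growing variable is the larger one, and exceeds $4$, at all three states. By (3.4) and $\theta\ge8$, the values of $wL^2$ in the two moves are at most

$$\frac{\ell_i}{0.99}\qquad\text{and}\qquad\frac{2.01^2\cdot0.26}{5.95}\,\ell_i .$$

If $g_i<s_i$, then (3.2) gives $(s_i/\theta)^2\ge\ell_i/\delta>62$. Hence the shrinking variable is the larger one, and exceeds $4$, at all three states. The values of $wL^2$ are at most

$$\frac{1.01}{0.74}\,\ell_i\qquad\text{and}\qquad\frac{2.01^2\cdot1.005}{0.985}\,\ell_i .$$

All four bounds are below $3/4$, because $\ell_i\le1/8$. Lemmas 2.1 and 2.3 show that the moves are Newton steps, of sizes $1/2$ and $1-2/\theta$. Finally, $\|\ell^+/\ell-e\|\le2.01\sqrt n\,\epsilon\le1/(32m)$.

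2. If $\theta=\infty$, then $K_{ij}=0$ for $c_i+c_j>0$, $h_i=0$ for $c_i\ge0$, and $g_i>s_i$ for $c_i\ne0$. Thus $\eta_i=0$ when $c_i\ge0$. When $c_i=-1$,

$$\eta_i=1-\sum_{c_j\le0}K_{ij}\ge1-n\delta>0 .$$

So $X^\circ,Y^\circ$ are nonnegative and complementary. Since $F(x^\circ)=\nu_kY^\circ$, the point $x^\circ$ is a solution.

Only growing variables are positive at $x^\circ$, and at the current state each of them is strictly the larger one in its pair. Hence every member of a pair that attains $\min\{x_{k,i},F_i(x_k)\}$ vanishes at $x^\circ$. This is the Newton equation for $\Phi_0=-2\min\{x,F(x)\}$.

3. Consider a tangential displacement that starts at level $\ell\le1/8$. In all cases above, the new level is $(1-\kappa)\ell$ with $0\le\kappa\le1/8$. Increasing the smaller of $X_i^+,Y_i^+$ by at most $\kappa/2$ restores the level $\ell$. The function $\varphi_{\lambda_i}$ is subadditive, being a norm minus a linear function, and $\varphi_{\lambda_i}(-r,0)=\varphi_{\lambda_i}(0,-r)=2r$ for $r\ge0$. It is positive outside the nonnegative quadrant. Lemma 2.1 therefore gives

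$$0<[\Phi_\lambda(x^+)]_i\le\nu^+\big(2(1-\ell)+\kappa\big)\le(1-t)(1+\kappa)[\Phi_\lambda(x)]_i. \tag{3.6}$$

In P.2 we have $3\nu^2\le[\Phi_\lambda(x)]_i^2\le4\nu^2$, $(1+\kappa_i)^2\le1+3\kappa_i$ and $\sum\kappa_i\le2n\tau^2$. Since $\tau\le1/8$,

$$\Psi_\lambda(x^+)\le(1-t)^2(1+8\tau^2)\Psi_\lambda(x)\le(1-t)\Psi_\lambda(x).$$

In P.3 we have $t\ge1/2$. Use (3.6) when $c_i=0$, and part 3 of Lemma 2.1 at both ends of the move when $c_i\ne0$. Every component of $\Phi_\lambda$ is multiplied by at most $\frac{12}7(1-t)\le\frac67$, and $(6/7)^2<3/4$. In P.4 the new merit value is zero. □

For $\lambda\in(0,4)^n$ we have $\nabla\Psi_\lambda(x)^Td=-2\Psi_\lambda(x)$, so part 3 is the Armijo inequality with constant $1/8$.

Now put

$$z_i=x_i^*+F_i(x^*),\qquad\gamma=\log(1100\,n\chi/\delta).$$

We call $\nu$ *critical* if there are indices $i,j$, possibly equal, with $z_iz_j>0$ and

$$\big|\log(z_iz_j/\nu^2)\big|\le5n\gamma. \tag{3.7}$$

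The vector $q$ determines where these intervals of $\log\nu$ lie. It does not affect their length, and there are at most $n^2$ of them.

**Lemma 3.4.** *Let $(x,\nu)$ be centered, with $\nu$ not critical. Every tableau of this state with $\max|K_{ij}|\le6$ has a pattern of defect at most $\delta/100$.*

*Proof.* Write $\omega=\exp(-\gamma)$. The pair $(x^*/\nu,F(x^*)/\nu)$ satisfies (2.2). Its multipliers $\xi^*,\eta^*$ are nonnegative and complementary, and $\eta^*=K\xi^*+h$. Apply part 1 of Lemma 2.5 to $y=\xi^*-e$, for which $Ky=\eta^*-e$. This gives $\sum\ell_i(\xi_i^*+\eta_i^*)\le\sum\ell_i$, and hence

$$\sum_i(\xi_i^*+\eta_i^*)\le2n. \tag{3.8}$$

Let $u_i=\frac12\log(P_i/Q_i)$, so that $P_i=\sqrt{\ell_i}\exp(u_i)$ and $Q_i=\sqrt{\ell_i}\exp(-u_i)$. Split the set $\{\pm u_1,\dots,\pm u_n\}$ into *clusters* by cutting at every gap longer than $\gamma$. Each cluster has diameter at most $(2n-1)\gamma$, and the negative of a cluster is a cluster.

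Mark $u_i$ if $\xi_i^*\ge\omega$, and mark $-u_i$ if $\eta_i^*\ge\omega$. In the first case $z_i/\nu=\xi_i^*\sqrt{\ell_i}\exp(u_i)$, and in the second $z_i/\nu=\eta_i^*\sqrt{\ell_i}\exp(-u_i)$. By (3.8), in either case the marked point lies within $2\gamma$ of $\log(z_i/\nu)$.

A cluster and its negative cannot both contain marked points. Otherwise two marked points $v,v'$ would satisfy $|v+v'|\le(2n-1)\gamma$. Their indices would then satisfy $|\log(z_iz_j/\nu^2)|\le(2n+3)\gamma$, and $\nu$ would be critical.

Give a cluster the sign $1$ if it contains a marked point, $-1$ if its negative does, and $0$ otherwise. Opposite clusters have opposite signs. Let $c_i$ be the sign of the cluster of $u_i$.

Suppose that $c_i+c_j\ne0$. Then $u_i$ and $-u_j$ lie in different clusters, so $|u_i+u_j|>\gamma$. We have

$$K_{ij}=\bar M_{ij}\sqrt{\ell_j/\ell_i}\,\exp(u_i+u_j).$$

If $\bar M_{ij}\ne0$, the bound $|K_{ij}|\le6$ gives $u_i+u_j\le\log(9\chi)<\gamma$, and so $u_i+u_j<-\gamma$. In all cases $|K_{ij}|\le2\chi\omega$.

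Suppose that $c_i\ne-1$. Then $\eta_i^*<\omega$. If $c_j=1$, the preceding bound applies to $K_{ij}$, and if $c_j\ne1$, then $\xi_j^*<\omega$. Therefore

$$|h_i|=\Big|\eta_i^*-\sum_jK_{ij}\xi_j^*\Big|\le\omega+4n\chi\omega+6n\omega\le11n\chi\omega .$$

Finally, if $c_i\ne0$, then $|2u_i|>\gamma$, so $\min\{g_i/s_i,s_i/g_i\}<\omega$. Thus $\operatorname{def}(c)\le11n\chi\omega=\delta/100$. □

**Lemma 3.5.** *Let $(x_k,\nu_k)$ be centered, with $\nu_k$ not critical. Then the iteration executes P.3 or P.4. If it executes P.3 and ends at a centered state, then $\nu_{k+1}$ is critical.*

*Proof.* By Lemmas 2.5 and 3.4, the tableau used in P.1 has a pattern of defect at most $\delta/100$. By Lemma 2.7, it is the pattern $c$ obtained by rounding $p$. The exponents in (3.2) are at most $2$, so its reach is at least $10$.

Suppose that P.3 is executed, and consider the tableau of the new state for the same set $S$. By Lemma 3.2, the new values of $K_{ij}$, $h_i$ and $g_i/s_i$ equal

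$$K_{ij}\theta^{c_i+c_j},\qquad h_i\theta^{1+c_i},\qquad\theta^2g_i/s_i,$$

up to factors in $[0.99,1.02]$. Thus the new entries of $K$ are at most $6$ in absolute value. One of the inequalities (3.2) is an equality, so the new defect of $c$ lies in $[\delta/2,2\delta]$.

If $\nu_{k+1}$ were not critical, Lemma 3.4 would give a pattern $c'$ of defect at most $\delta/100$ in this tableau. Lemma 2.7 would then give $\|c-c'\|<1$. Hence $c=c'$, a contradiction. □

We can now prove the convergence theorems. The first gives a rate that does not involve the entries of $M$.

**Theorem 3.6.** *Under A1 and A2, Algorithm 3.1 is well defined for every $m$. All its steps are Newton steps with the properties in Lemma 3.3, and its states satisfy*

$$\|\min\{x_k,F(x_k)\}\|_\infty\le\nu_k\le\nu_0\exp\Big(-\frac k{10\sqrt{nm}}\Big).$$

*The first iteration takes $O(n^3\log(2n\chi))$ arithmetic operations, comparisons and square roots, and each later one takes $O(n^3\log(2n))$.*

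*Proof.* Initially $X=0.3e$ and $Y=0.3e+q/\nu_0$, so the levels lie in $[0.087,0.093]$. By induction and (3.5), during $m$ iterations each level is multiplied by a factor between $31/32$ and $\exp(1/32)$. All states $(x_k,\nu_k)$ are therefore centered. Each iteration through P.2 or P.3 satisfies

$$\log(\nu_k/\nu_{k+1})\ge\log(1+\tau)\ge\frac1{10\sqrt{nm}}. \tag{3.9}$$

Together with (2.3), this proves the estimate.

Before the replacements in P.1, the entries of $K$ are at most $2\chi$ in absolute value in the first iteration. They are at most $8$ after a short step, since $|\tau p_i|<0.18$, and at most $6$ after P.3, by Lemma 3.2 and (3.2). Each replacement costs $O(n^2)$ operations, and Lemma 2.5 bounds their number. The remaining work is $O(n^3)$. □

The residual estimate also holds if P.2 is used in every iteration. In that case the method is just (1.3) with the closed-form rule (3.3). The next theorem, which is our main result, uses all three kinds of step.

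**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Under A1 and A2, if*

$$m\ge C\,n^7\log^2\big(2n\chi(M)\big),$$

*then, for every $q\in\mathbb R^n$, Algorithm 3.1 returns an exact solution after at most $2m$ Newton steps.*

*Proof.* The logarithms of the critical values lie in at most $n^2$ intervals of length $5n\gamma$. By (3.9), the number of indices $k$ with $\nu_k$ critical is at most

$$n^2\big(1+50n\gamma\sqrt{nm}\big)\le51\,n^{3.5}\gamma\sqrt m. \tag{3.10}$$

Suppose that P.4 is never reached. By Lemma 3.5, at least one of any two consecutive values among $\nu_0,\dots,\nu_m$ is critical. So at least $m/2$ of them are critical, and

$$\sqrt m\le102\,n^{3.5}\log\big(1.1\cdot10^6\,n^3m\chi\big).$$

Write $m=r^2n^7\Lambda^2$, where $\Lambda=\log(2n\chi)\ge\log2$. The inequality becomes $r\Lambda\le O(\Lambda)+204\log r$, which bounds $r$ by an absolute constant. For larger $r$ the algorithm must reach P.4, and Lemma 3.3 applies. □

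The number $\chi$ need not be known. Running the algorithm from P.0 with $m=1,2,4,\dots$ changes the total by only a constant factor.

The budget enters (3.1) because short steps do not restore the levels. Restoring them by an interior-point step, which need not have the form (1.3), improves the bound.

**Theorem 3.8.** *Assume A1 and A2. In Algorithm 3.1, put $m=1$ in (3.1) and remove the test $k=m$. After each execution of P.2 or P.3, keep $\nu$ fixed and apply to the new state the multipliers defined by*

$$(I+K)(\xi-e)=0.09/\ell-e,\qquad\eta-e=K(\xi-e).$$

*Then, for every $q$, the method returns an exact solution in $O(n^{3.5}\log(2n\chi(M)))$ iterations.*

*Proof.* Let $f=\ell/0.09-e$. Initially $\|f\|\le1/30$. If this holds before an iteration, then (3.5) gives $\|f\|\le0.1$ after P.2 or P.3, so that state is centered.

At that state, put $A=\sqrt{e+f}\,(\xi-e)$ and $B=\sqrt{e+f}\,(\eta-e)$. Then $A+B=-f/\sqrt{e+f}$, and $A^TB\ge0$ by Lemma 2.5. Hence $\|A\|^2+\|B\|^2\le1/90$, and the multipliers are positive. The new value of $f$ is the componentwise product $AB$, whose norm is at most $1/180$. Thus all states remain centered.

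Centering does not change $\nu$, so Lemma 3.5 and (3.10) apply with $m=1$. The number of iterations is at most $102\,n^{3.5}\gamma+1$, and now $\gamma=O(\log(2n\chi))$. □

## 4 General Monotone Problems

We now drop A2. Let $M$ be any monotone matrix and let $R\ge0$. For $(x,\zeta)\in\mathbb R^n\times\mathbb R$, put $v=x-\zeta e$ and

$$\hat F(x,\zeta)=\begin{pmatrix}F(v)+\zeta e\\ R-e^Tv-e^TF(v)+\zeta\end{pmatrix}.$$

This affine map has the data

$$\hat M=\begin{pmatrix}M&e-Me\\-e^T(I+M)&n+1+e^TMe\end{pmatrix},\qquad\hat q=\begin{pmatrix}q\\R-e^Tq\end{pmatrix}.$$

The rows of $\hat M$ sum to one, and

$$(x,\zeta)^T\hat M(x,\zeta)=v^TMv+(n+1)\zeta^2. \tag{4.1}$$

Thus $\hat F$ satisfies A1 and A2. The number $\hat\chi=\chi(\hat M)$ depends only on $M$. The *size* of a solution $v$ of the original problem is $\|v\|_1+\|F(v)\|_1$.

**Theorem 4.1.** *Let $M$ be monotone, $q\in\mathbb R^n$ and $R\ge0$, and apply Algorithm 3.1 to $\hat F$.*

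1. *With $m=1,2,4,\dots$, after $O(n^7\log^2(2n\hat\chi))$ Newton steps it either finds an exact solution of the original LCP or shows that no solution has size at most $R$. The variant in Theorem 3.8 does the same in $O(n^{3.5}\log(2n\hat\chi))$ iterations.*
2. *Suppose that a solution of size at most $R$ exists. Let $0<\varepsilon<\nu_0$ and $m=\lceil100(n+1)\log^2(\nu_0/\varepsilon)\rceil$. Then the last point $(x,\zeta)$ gives a vector $v=x-\zeta e$ with $\|\min\{v,F(v)\}\|_\infty\le\varepsilon$.*
3. *Suppose that $M$ has integer entries of absolute value at most $a$, where $a\ge1$, and take $R=n(na)^n\|q\|_1$. Then, for every real $q$, $O(n^9\log^2(2na))$ Newton steps either solve the LCP or show that it has no solution.*

*Proof.* 1. Theorem 3.7 or 3.8 gives a solution $(x,\zeta)$ for $\hat F$. If $\zeta=0$, then $x$ solves the original problem. Conversely, let $v^*$ be a solution of size at most $R$. Then $(v^*,0)$ is a solution for $\hat F$. The difference $y$ of two solutions satisfies $y^T\hat My\le0$, so (4.1) forces $\zeta=0$.

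2. If P.4 is reached, use the proof of part 1. Otherwise $\nu=\nu_m\le\varepsilon$ by Theorem 3.6. At the last state $\hat F(\nu X)=\nu Y$. Apply (4.1) to $\nu X-(v^*,0)$, and use nonnegativity and complementarity, to obtain

$$(n+1)\nu^2X_{n+1}^2\le\nu^2X^TY\le(n+1)\nu^2/8 .$$

Thus $0<X_{n+1}<1$. The claim follows from

$$\min\{v_i,F_i(v)\}=\nu\big(\min\{X_i,Y_i\}-X_{n+1}\big).$$

3. By Cramer's rule, the entries of the principal pivot transforms of $\hat M$ are, up to sign, ratios of its minors. Hadamard's inequality gives $\log\hat\chi=O(n\log(2na))$. The solution set is a union of faces of $\{(v,y)\ge0:y=Mv+q\}$, so it contains a vertex whenever it is nonempty. By Cramer's rule again, such a vertex has size at most $R$. □

## 5 Final Remarks

The heuristic in [2, 10] begins with a smooth merit function and finishes with the minimum function. For monotone linear problems, Algorithm 3.1 follows the same pattern with a worst-case guarantee. Parameters in $[1/4,1/2]$ carry the iterates through the critical scales, where $\nu^2$ is close to a product of two positive entries of $x^*+F(x^*)$. Componentwise changes of $\lambda$ cross the gaps between these scales, however long, in two steps each. The minimum function then gives the exact solution, even when solutions are degenerate or not isolated.

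Our results are theoretical. The constants and exponents have not been optimized, and we report no numerical experiments. We have not proved comparable bounds for a scalar parameter, for step sizes obtained by ordinary backtracking, or for nonlinear $F$ with secant approximations of the Jacobian. These are natural next questions.
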